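\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\F{\mathbb F}\def\G{\mathbb G}\def\B{\mathbb B}\def\X{\mathbb X}
\def\Ac{\mathcal A}\def\Dc{\mathcal D}\def\Ec{\mathcal E}\def\Fc{\mathcal F}\def\Gc{\mathcal G}\def\Kc{\mathcal K}\def\Lc{\mathcal L}\def\Oc{\mathcal O}\def\Pc{\mathcal P}\def\Qc{\mathcal Q}\def\Rc{\mathcal R}\def\Wc{\mathcal W}
\def\d{\mathrm d}\def\eps{\varepsilon}\def\zb{\mathbf z}\def\xb{\mathbf x}\def\Hb{\mathbf H}\def\sec{\mathfrak s}
\def\Mom{\mathsf{Mom}}\def\Dd{\mathsf{Dd}}

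\title{McKean--Vlasov optimal control: smooth finite--dimensional states for running maxima and additive functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when dynamic programming for a path--dependent McKean--Vlasov control problem closes on finitely many statistics of the conditional law of the position and its memory. The drift is controlled at quadratic cost, the idiosyncratic noise is non--degenerate, and the coefficients are Lipschitz and real--analytic. The statistics must be smooth, but may be nonlinear in the law and depend on time. In the weak and strong formulations, we prove that their flat derivatives are quadratic in the current position. We deduce a classification for a scalar position with additive noise, whose memory consists of its running maximum and finitely many additive functionals. At each time, the statistics are functions either of the first two moments of the position and its running integral, or of the mean--square drawdown alone. Both cases occur, the second exactly when there is no common noise.
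\end{abstract}

\section{Introduction}

This paper concerns the size of the state variable in the optimal control of path--dependent McKean--Vlasov equations. For such problems, the dynamic programming principle (DPP) holds once the conditional law of the controlled process is taken as the state. We refer to Lauri\`ere and Pironneau \cite{LP} and Pham and Wei \cite{PW} for Markovian problems. Djete, Possama\"i and Tan \cite{DPT} treat non--Markovian ones in three formulations: weak, strong, and $\B$--strong, the control in the last being adapted to the common noise.

\medskip
A law on path space is a very large state. In \cite[Section 3.2]{DPT} it is reduced by means of the updating functions of Brunick and Shreve \cite{BS}. If the data see the path of $X$ only through a process $Z$ which can be updated from its present value and the increments of $X$, then the law of $Z_t$ suffices. The example given there consists of the position $X$, its running maximum $M$ and its running integral $A$. The law of $Z_t$ is still an infinite--dimensional object, and our question is the following: \emph{which part of the memory survives a second reduction, from the law of $Z_t$ to finitely many numbers?}

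\medskip
Several sufficient conditions for such a reduction are known. Linear--quadratic problems are solved in terms of means and covariances, see Yong \cite{Yong} and \cite{PW}, and Bokanowski, Chassagneux, Li and Reisinger \cite{BCLR} for an example with an integral of the past. Balata, Hur\'e, Lauri\`ere, Pham and Pimentel \cite{BHLPP} reduce a class of polynomial problems to finitely many conditional moments. Lasry, Lions and Seeger \cite{LLS} give algebraic conditions under which a deterministic mean--field game reduces to the integrals of finitely many test functions. Necessary conditions have been studied for other infinite--dimensional dynamics, for instance by Chaleyat--Maurel and Michel \cite{CM} for filters and by Filipovi\'c and Teichmann \cite{FT} for term structure models. We know of no published result of this type for McKean--Vlasov control with memory.

\medskip
We consider drift control at quadratic cost, with non--degenerate idiosyncratic noise and Lipschitz, real--analytic coefficients. We call a statistic $\Psi_t(\nu)\in\R^k$ closed if every reward which is a function of $\Psi$ has a value function which is a function of $\Psi$. We assume that $\Psi$ is smooth, but not that it is built from integrals of test functions, and $k$ is arbitrary. Our main result, Theorem \ref{thm:main}, concerns a scalar position with additive noise, together with its running maximum and finitely many Lipschitz, analytic additive functionals. In the weak and strong formulations, every smooth closed statistic is, at each time, a function of one of
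\[
\big(\E[X],\E[A],\E[X^2],\E[XA],\E[A^2]\big),\qquad \E\big[(M-X)^2\big],
\]
where expectations are conditional on the common noise. The first is always closed. The second is closed if and only if there is no common noise. Thus the running maximum enters a smooth finite--dimensional DPP only through the mean--square drawdown, and then to the exclusion of everything else, even the mean of $X$. The classification fails for $\B$--strong controls, and it fails without idiosyncratic noise.

\medskip
The main difficulty is that $\Psi$ is nonlinear, so that there is no finite--dimensional space of test functions on which to compute. We overcome it in Theorem \ref{thm:general}, which holds in any dimension. We move the atoms of a measure along straight lines which preserve the fibres of $\Psi$, and evaluate the generator of the noise along the way. The result is a meromorphic function, whose poles record the Hessian of the flat derivative of $\Psi$ at every atom. Locally, every fibre contains a measure with a bounded number of atoms, so the number of poles is bounded, and this forces the flat derivative to be quadratic in the position. Reading curvatures off the poles of the mean curvature of parallel hypersurfaces is an idea from Cartan's theory of isoparametric hypersurfaces \cite{Cartan}. The running maximum then imposes the boundary condition familiar from the martingales of Az\'ema and Yor \cite{AY}, and the classification follows by algebra.

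\medskip
Section \ref{sec:form} formulates the problem, Section \ref{sec:res} states and discusses the results, and Section \ref{sec:proofs} proves them. Two elementary lemmata on finitely supported measures are in the appendix.

\medskip
{\bf Notations}. $(i)$ We fix $T>0$ and write $z=(x,y,m)$ for a point of $\X:=\R^n\times\R^J\times\R^n$. We identify $\R^n$ with the first factor, and set $E:=\{z: x^i\le m^i,\ 1\le i\le n\}$. The space $\Pc_2$ of laws with finite second moment carries the Wasserstein distance $\Wc_2$.

$(ii)$ Let $\mathsf S_N$ be the simplex of probability vectors of length $N$. For $w=(p,\zb)\in\mathsf S_N\times\X^N$, we set $\nu_w:=\sum_ip_i\delta_{z_i}$ and call $w$ a parametrisation of $\nu_w$. Null masses and repeated points are allowed. We denote by $\Dc$ (resp. $\Dc^\circ$) the set of finitely supported probability measures on $E$ (resp. on its interior).

$(iii)$ A function $U(t,\nu)=U_t(\nu)$ is \emph{smooth on atoms} if $(t,w)\mapsto U_t(\nu_w)$ is $C^\infty$ on $[0,T]\times\mathsf S_N\times\X^N$, boundary included, for every $N$. For finitely supported $\nu$, its flat derivative and the corresponding gradients are
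\[
\delta U(t,\nu,z):=\frac{\d}{\d\eps}\Big|_{\eps=0^+}U_t\big((1-\eps)\nu+\eps\delta_z\big),\qquad DU:=\nabla_z\delta U,\qquad D_xU:=\nabla_x\delta U.
\]

\section{Formulation of the problem}\label{sec:form}

\subsection{Weak and strong formulations}

The process $Z=(X,Y,M)$ starts at time $t$ from a random variable $\xi$ with law $\nu\in\Pc_2(E)$, and satisfies
\begin{equation}\label{eq:sde}
\begin{gathered}
\d X_s=\big(b(Z_s,\mu_s)+\alpha_s\big)\d s+\sigma(Z_s,\mu_s)\d W_s+\sigma_0(Z_s,\mu_s)\d B_s,\qquad \mu_s:=\Lc(Z_s|\Gc_s),\\
\d Y_s=h(X_s,Y_s)\d s,\qquad M^i_s=M^i_t\vee\max_{t\le r\le s}X^i_r.
\end{gathered}
\end{equation}
Thus $Z$ is an updating function of $X$, whose initial value we allow to be any point of $E$. The Brownian motions $W$ and $B$ have dimensions $d$ and $\ell$.

\begin{assumption}\label{ass:gen}
The functions $(b,\sigma,\sigma_0)$ are Lipschitz on $\X\times\Pc_2(\X)$, and $\sigma\sigma^\top$ is positive definite at every point. For all $N$ and $p\in\mathsf S_N$, the map $(z,\zb)\mapsto(b,\sigma,\sigma_0)(z,\nu_{p,\zb})$ is real--analytic. The function $h$ is Lipschitz and real--analytic.
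\end{assumption}

We use the three classes of controls of \cite[Section 2]{DPT}.

\begin{definition}
A weak control for $(t,\nu)$ consists of a probability space with filtrations $\G\subseteq\F$, an $\F$--Brownian motion $(W,B)$ on $[t,T]$ starting from $0$, an $\F$--predictable $\R^n$--valued $\alpha$ with $\E\int_t^T|\alpha_s|^2\d s<\infty$, and an $\F$--adapted solution of \eqref{eq:sde} with $\E\sup_s|Z_s|^2<\infty$. We require that $B$ is $\G$--adapted, that $\Fc_t\vee\sigma(W)$ is independent of $\Gc_T$, and that
\begin{equation}\label{eq:H}
\P[C|\Gc_s]=\P[C|\Gc_T],\quad\mbox{for all } s\in[t,T],\ C\in\Fc_s\vee\sigma(W).
\end{equation}
The control is strong if $\F$ and $\G$ are the augmented filtrations generated by $(\xi,W,B)$ and by $B$. It is $\B$--strong if, in addition, $\alpha$ is $\G$--predictable.
\end{definition}

In the strong setting, every square--integrable predictable $\alpha$ defines a unique solution of \eqref{eq:sde}, by the Picard iteration of \cite[Appendix A]{DPT}. For $t<s\le T$ and a bounded continuous $g:\Pc_2(\X)\to\R$, we set
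\[
V^g_W(t,s,\nu):=\sup\,\E\Big[g(\mu_s)-\frac12\int_t^s|\alpha_r|^2\d r\Big],
\]
the supremum being over weak controls. Strong and $\B$--strong controls give $V^g_S$ and $V_S^{\B,g}$.

\subsection{Closed statistics}

A statistic is a map $\Psi:[0,T]\times\Pc_2(\X)\to\R^k$, for some finite $k$. Its fibres at time $t$ are the level sets of $\Psi_t$ in $\Pc_2(E)$.

\begin{definition}
A statistic $\Psi$ is smooth if it is smooth on atoms, and if every point of $L^2([0,1];\X)$ has a neighbourhood on which the lifts $\widetilde\Psi_t(\xi):=\Psi_t(\Lc(\xi))$ have Fr\'echet derivatives which are Lipschitz, uniformly in $t$.
\end{definition}

This class contains $\int\varphi(t,z)\nu(\d z)$ for every smooth $\varphi$ with bounded Hessian in $z$, and it is stable under composition with smooth maps.

\begin{definition}
A smooth statistic $\Psi$ is closed for $V_W$ if, for all $t<s\le T$ and $G\in C_b^\infty(\R^k)$, the function $V_W^{G\circ\Psi_s}(t,s,\cdot)$ is constant on the fibres of $\Psi_t$. Closedness for $V_S$ and $V_S^\B$ is defined in the same way.
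\end{definition}

In other words, the value functions take the form $v(t,\Psi_t(\nu))$, so that $\Psi_t(\mu_t)$ can replace $\mu_t$ as the state in the DPP.

\section{Main results}\label{sec:res}

\subsection{The general case}

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass:gen} hold, and let $\Psi$ be a smooth statistic, closed for $V_W$ or for $V_S$. Let $(t,\nu)\in[0,T]\times\Dc$, $q\in\R^k$ and $\varphi:=q\cdot\delta\Psi(t,\nu,\cdot)$. Then, on $E$, the function $\varphi(x,y,m)$ is a polynomial of degree at most two in $x$, and the eigenvalues of $\nabla_x^2\varphi$ do not depend on $(y,m)$.
\end{theorem}

If $\Psi_t$ depends only on the law of $X$, it follows from Lemmata \ref{lem:calc} and \ref{lem:approx} that it is a function of the mean and the covariance. Theorem \ref{thm:general} leaves the dependence on the memory largely open, and we now determine it in dimension one.

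\subsection{Running maximum and additive functionals}

\begin{assumption}\label{ass:scalar}
We have $n=d=\ell=1$, $J\ge1$ and $b=0$, and $\sigma>0$ and $\sigma_0\in\R$ are constants. Moreover $h(x,y)=f(x)$, where $f_1,\dots,f_J$ are Lipschitz and real--analytic, $f_1(x)=x$, and $1,f_1,\dots,f_J$ are linearly independent.
\end{assumption}

The last two conditions only say that the running integral $A:=Y^1$ is listed first, and that redundant functionals have been removed. For $J=1$ we recover the scalar case of the example in \cite[Section 3.2]{DPT}. Writing $a:=y^1$, we define two smooth statistics
\[
\Mom(\nu):=\int(x,a,x^2,xa,a^2)\,\nu(\d z),\qquad \Dd(\nu):=\int(m-x)^2\nu(\d z).
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:scalar} hold.

$(i)$ Let $\Psi$ be a smooth statistic, closed for $V_W$ or for $V_S$, and let $t\in[0,T]$. Then either $\Psi_t$ is a function of $\Mom$ on $\Pc_2(E)$, or $\sigma_0=0$ and $\Psi_t$ is a function of $\Dd$ on $\Pc_2(E)$.

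$(ii)$ The statistic $\Mom$ is closed for $V_W$ and $V_S$. The statistic $\Dd$ is closed for $V_W$ and $V_S$ if $\sigma_0=0$, and for neither if $\sigma_0\ne0$.
\end{theorem}

The theorem rules out closure by any finite number of smooth auxiliary variables. The following quantities are functions neither of $\Mom$ nor of $\Dd$, whence the next statement.

\begin{corollary}
Under Assumption \ref{ass:scalar}, none of the following is, at any time, a function of a smooth statistic closed for $V_W$ or $V_S$: the mean of $M$; the mean drawdown; the mean of $Y^j$ for $j\ge2$; the pair formed by the mean of $X$ and $\Dd$.
\end{corollary}

\subsection{Discussion: the reduced equation and the role of the assumptions}

We first explain the drawdown alternative formally. Since $M$ increases only when $M=X$, It\^o's formula gives
\[
\d\,\Dd(\mu_s)=\big(\sigma^2+\sigma_0^2-2\E[(M_s-X_s)\alpha_s|\Gc_s]\big)\d s-2\sigma_0\E[M_s-X_s|\Gc_s]\d B_s.
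\]
When $\sigma_0=0$, this leads to the Hamilton--Jacobi equation $\partial_tv+\sigma^2\partial_\psi v+2\psi(\partial_\psi v)^2=0$ in the variable $\psi=\Dd(\nu)$. When $\sigma_0\neq0$, the mean drawdown is needed as well, and its evolution involves the local time of $M-X$ at zero.

\medskip
The classification depends on both the formulation and the idiosyncratic noise.

\begin{proposition}\label{prop:ex}
$(i)$ Under Assumption \ref{ass:scalar}, every finite family of the statistics
\[
\Psi^\omega_t(\nu):=\int\exp\big(\mathrm i(\omega_1+\omega_2(T-t))x+\mathrm i\omega_2a\big)\nu(\d z),\quad\omega\in\R^2,
\]
is closed for $V_S^\B$.

$(ii)$ Take $\sigma=0$ instead of $\sigma>0$ in Assumption \ref{ass:scalar}, with any $\sigma_0$. Then there is a smooth real--valued statistic, closed for $V_W$ and $V_S$, which is a function neither of $\Mom$ nor of $\Dd$.
\end{proposition}

\begin{remark}
Analyticity is used once, in Step 3 of the proof of Theorem \ref{thm:general}, and we do not know whether it can be dropped. Non--smooth statistics, such as quantiles, are not covered. For $n\ge2$ we have Theorem \ref{thm:general}, but no classification.
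\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

Until Section \ref{sec:conv}, Assumption \ref{ass:gen} is in force, $V$ stands for $V_W$ or $V_S$, and $\Psi$ is a smooth statistic closed for $V$.

\subsection{Short--time expansions}

Let $F,F'$ be real--valued and smooth on atoms, and let $\xi$ have finitely supported law $\nu$. For finitely valued $\eta$, put $\mathsf QF(\eta):=\frac{\d^2}{\d\tau^2}|_{\tau=0}F_t(\Lc(\xi+\tau\eta))$. With $\bar b:=(b,h,0)$, and $\sigma^j,\sigma_0^j$ the columns of $\sigma,\sigma_0$, we define at $(t,\nu)$
\begin{gather*}
\Gamma(F,F'):=\int D_xF\cdot D_xF'\d\nu,\qquad \Gamma_0(F,F'):=\int\sigma_0^\top D_xF\,\d\nu\cdot\int\sigma_0^\top D_xF'\d\nu,\\
\Ac F:=\partial_tF+\int\Big(\bar b\cdot DF+\frac12\mathrm{Tr}\big[\sigma\sigma^\top\nabla^2_x\delta F\big]\Big)\d\nu+\frac12\sum_{j=1}^\ell\mathsf QF\big(\sigma_0^j(\xi,\nu)\big).
\end{gather*}
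These act componentwise on vectors. For a smooth function $u(t,\psi)$, the chain rule gives
\begin{equation}\label{eq:chain}
\Ac[u(\cdot,\Psi)]=\partial_tu+\nabla_\psi u\cdot\Ac\Psi+\tfrac12\mathrm{Tr}\big[\nabla^2_\psi u\,\Gamma_0(\Psi,\Psi)\big].
\end{equation}

\begin{lemma}\label{lem:exp}
Let $F$ be a bounded, real--valued smooth statistic, let $t<T$, and let $\theta\searrow0$.

$(i)$ For $\nu\in\Dc^\circ$, we have $V^{F_{t+\theta}}(t,t+\theta,\nu)=F_t(\nu)+\theta\big(\Ac F+\frac12\Gamma(F,F)\big)(t,\nu)+o(\theta)$.

$(ii)$ Under Assumption \ref{ass:scalar}, for $\nu\in\Dc$ and with $c_0:=\sqrt{2(\sigma^2+\sigma_0^2)/\pi}$,
\[
V^{F_{t+\theta}}(t,t+\theta,\nu)=F_t(\nu)+c_0\sqrt\theta\int_{\{x=m\}}\partial_m\delta F(t,\nu,z)\nu(\d z)+O(\theta).
\]
\end{lemma}

\begin{proof}
Fix $\xi$ with law $\nu$ on $[0,1]$, and let $\|\cdot\|$ be the $L^2$ norm. By Lemma \ref{lem:calc} and the density of finitely valued directions, the derivative of $\widetilde F_t$ at $\xi$ is $DF(\xi):=DF(t,\nu,\xi)$, and that of $\widetilde F_{t+\theta}$ differs from it by $O(\theta)$. For all $\zeta,\zeta'$ we therefore have
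\begin{align}
\big|\widetilde F_{t+\theta}(\zeta)-F_t(\nu)-\E[DF(\xi)\cdot(\zeta-\xi)]\big|&\le C\big(\theta+\|\zeta-\xi\|^2\big),\label{eq:T1}\\
\big|\widetilde F_{t+\theta}(\zeta')-\widetilde F_{t+\theta}(\zeta)-\E[DF(\xi)\cdot(\zeta'-\zeta)]\big|&\le C\big(\theta+\|\zeta-\xi\|+\|\zeta'-\zeta\|\big)\|\zeta'-\zeta\|+C\|\zeta-\xi\|^3.\label{eq:T2}
\end{align}
Near $\xi$ this is Taylor's formula, and elsewhere it follows from the boundedness of $F$. Both inequalities involve only the joint law of $(\xi,\zeta,\zeta')$, so they hold on any probability space.

Take a weak control. Let $\Ec:=\E\int_t^{t+\theta}|\alpha_s|^2\d s$ and $e_\theta:=\theta(\theta+\Ec)$, where $\theta\le1$. No constant below depends on the control, and suprema are over $[t,t+\theta]$. Since $\Lc(\xi|\Gc_T)=\nu$ and $\mu_s=\Lc(Z_s|\Gc_T)$, we have $\E[\Wc_2^2(\mu_s,\nu)]\le\E|Z_s-\xi|^2$. Gronwall's lemma then gives
\begin{equation}\label{eq:gron}
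\E\sup_s|Z_s-\xi|^2\le C\theta(1+\Ec).
\end{equation}

$(i)$ Let $\beta_s:=\sigma(\xi,\nu)W_s+\sigma_0(\xi,\nu)B_s$ and $\zeta:=\xi+\beta_{t+\theta}$. Then
\[
\Xi:=Z_{t+\theta}-\zeta=\int_t^{t+\theta}\alpha_s\d s+\theta\,\bar b(\xi,\nu)+\mathsf N_{t+\theta}+(0,0,\Lambda)+\rho.
\]
Here $\Lambda:=M_{t+\theta}-M_t$, while the martingale $\mathsf N$ and the remainder $\rho$ are the errors made in freezing the volatilities and the drift at $(\xi,\nu)$. By \eqref{eq:gron}, $\E\sup|\mathsf N|^2\le Ce_\theta$ and $\E|\rho|^2\le C\theta e_\theta$.

Let $2\varrho_0>0$ be the smallest gap $m^i-x^i$ on the support of $\nu$. Put $S_0:=\sup|\beta|$ and $S_1:=\sup|X-X_t-\beta|$. Each coordinate of $\Lambda$ is at most $(S_0-\varrho_0)^++(S_1-\varrho_0)^+$. As $\E[S_0^4]+\E[S_1^2]\le Ce_\theta$, we get $\E|\Lambda|+\E|\Lambda|^2\le Ce_\theta$, and hence $\E|\Xi|^2\le Ce_\theta$.

We apply \eqref{eq:T2} conditionally on $\Gc_T$ and take expectations. Both $e_\theta$ and $\sqrt{\theta e_\theta}$ are at most $\sqrt\theta(\theta+\Ec)$, and $\E[DF(\xi)\cdot\mathsf N_{t+\theta}]=0$. Thus
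\begin{equation}\label{eq:exp1}
\E F_{t+\theta}(\mu_{t+\theta})=\E F_{t+\theta}\big(\Lc(\zeta|\Gc_T)\big)+\theta\int\bar b\cdot DF\,\d\nu+\E\int_t^{t+\theta}D_xF(\xi)\cdot\alpha_s\d s+O\big(\sqrt\theta(\theta+\Ec)\big).
\end{equation}

The first term on the right does not depend on the control. Indeed, $\Lc(\zeta|\Gc_T)$ is the law of $\xi+\sqrt\theta\eta_v$ evaluated at $v=B_{t+\theta}/\sqrt\theta$, where $\eta_v:=\sigma(\xi,\nu)\mathcal N+\sigma_0(\xi,\nu)v$ and $\mathcal N$ is standard Gaussian and independent of $\xi$. Consider
\[
\Rc_\theta(\eta):=\theta^{-1}\big(\widetilde F_{t+\theta}(\xi+\sqrt\theta\eta)-F_t(\nu)-\sqrt\theta\,\E[DF(\xi)\cdot\eta]\big).
\]
For finitely valued $\eta$, it tends to $\partial_tF+\frac12\mathsf QF(\eta)$. On each bounded set, the $\Rc_\theta$ are Lipschitz uniformly for small $\theta$. Approximating $\mathcal N$ by centred, finitely valued variables independent of $\xi$, and using Lemma \ref{lem:calc}$(iii)$, we obtain
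\[
\Rc_\theta(\eta_v)\longrightarrow\partial_tF+\frac12\int\mathrm{Tr}\big[\sigma\sigma^\top\nabla_x^2\delta F\big]\d\nu+\frac12\mathsf QF\big(\sigma_0(\xi,\nu)v\big).
\]
By \eqref{eq:T1}, $|\Rc_\theta(\eta_v)|\le C(1+|v|^2)$, so we may integrate in $v$. The term of order $\sqrt\theta$ has mean zero. Inserting this in \eqref{eq:exp1}, the reward of the control equals
\[
F_t(\nu)+\theta\Ac F(t,\nu)+\E\int_t^{t+\theta}\Big(D_xF(\xi)\cdot\alpha_s-\big(\tfrac12+O(\sqrt\theta)\big)|\alpha_s|^2\Big)\d s+o(\theta).
\]
Pointwise maximisation gives the upper bound, and the strong control $\alpha_s=D_xF(\xi)$ gives the lower bound.

$(ii)$ The increment $\Lambda$ differs by at most $\int|\alpha_s|\d s$ from $\Lambda^0:=(X_t-M_t+\sup\beta)^+$. Moreover $\E[\Lambda^0|\xi]=c_0\sqrt\theta\,\mathbf 1_{\{X_t=M_t\}}+O(\theta)$. By \eqref{eq:T1} and \eqref{eq:gron}, the reward equals the first two terms of the claimed expansion, plus $O(\theta+\sqrt{\theta\Ec}+\theta\Ec)-\Ec/2$. For small $\theta$ this is at most $C\theta$, and it is at least $-C\theta$ when $\alpha=0$.
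\end{proof}

\begin{corollary}\label{cor:basic}
For $t<T$, the functions $\Ac\Psi$, $\Gamma(\Psi,\Psi)$ and $\Gamma_0(\Psi,\Psi)$ take equal values at any two measures of $\Dc^\circ$ in the same fibre. Under Assumption \ref{ass:scalar}, so does $\int_{\{x=m\}}\partial_m\delta\Psi\,\d\nu$ at any two measures of $\Dc$ in the same fibre.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:exp} to $F=G\circ\Psi$, where $G$ has arbitrary gradient $q$ and Hessian $Q$ at the common value of $\Psi_t$. By \eqref{eq:chain}, the coefficient of $\theta$ in $(i)$ is $q\cdot\Ac\Psi+\frac12\mathrm{Tr}[Q\Gamma_0(\Psi,\Psi)]+\frac12q\cdot\Gamma(\Psi,\Psi)q$. It remains to identify the coefficients of this polynomial in $(q,Q)$, and to argue likewise with $(ii)$.
\end{proof}

\subsection{Technical lemmata}

We give $[0,T]\times\Dc$ the finest topology for which all the maps $(t,w)\mapsto(t,\nu_w)$, defined on $[0,T]\times\mathsf S_N\times E^N$, are continuous. Functions which are smooth on atoms are then continuous. Let $r(t,\nu)$ be the dimension of the space spanned by the functions $D\Psi^j(t,\nu,\cdot)$, $j\le k$, on $E$. We call $(t,\nu)\in(0,T)\times\Dc^\circ$ \emph{regular} if $r$ is constant near $(t,\nu)$, and if the restrictions of these functions to the support of $\nu$ still span a space of dimension $r(t,\nu)$.

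\begin{lemma}\label{lem:dense}
Regular points are dense in $[0,T]\times\Dc$.
\end{lemma}

\begin{proof}
Linear independence is witnessed by finitely many interior points of $E$, so $r$ is lower semi--continuous. In a non--empty open set, the points where $r$ attains its maximum over that set therefore form a non--empty open set. Take one of them. Move $t$ slightly into $(0,T)$ and the atoms slightly into the interior of $E$, and add small masses at the witnessing points.
\end{proof}

Fix a regular point $(t_0,\nu_0)$, and let $N_0$ be the number of atoms of $\nu_0$. Put $r:=r(t_0,\nu_0)$, and relabel so that $D\Psi^1,\dots,D\Psi^r$ are independent on the support of $\nu_0$. Let $\Psi':=(\Psi^1,\dots,\Psi^r)$ and $\psi_0:=\Psi'_{t_0}(\nu_0)$. If $r=0$, then $\delta\Psi$ vanishes near $(t_0,\nu_0)$ and all the assertions made below at this point are trivial.

\begin{lemma}\label{lem:section}
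There are measures $\sec(t,\psi)\in\Dc^\circ$, defined for $(t,\psi)$ near $(t_0,\psi_0)$, with the following properties. They have the masses of $\nu_0$, their $N_0$ atoms are smooth in $(t,\psi)$, and $\sec(t_0,\psi_0)=\nu_0$. For every parametrisation $w_0\in\mathsf S_N\times E^N$ of $\nu_0$, and all $(t,w)\in[0,T]\times\mathsf S_N\times E^N$ close enough to $(t_0,w_0)$,
\begin{equation}\label{eq:section}
\Psi_t(\nu_w)=\Psi_t\big(\sec(t,\Psi'_t(\nu_w))\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $w_0=(p^0,\zb^0)$. For $c\in\R^r$, let $w^c$ be obtained from $w$ by adding $\sum_{j\le r}c_jD\Psi^j(t_0,\nu_0,z^0_i)$ to each $z_i$ such that $p_i^0>0$. The Jacobian at $0$ of $c\mapsto\Psi'_{t_0}(\nu_{w_0^c})$ is the Gram matrix of $D\Psi^1,\dots,D\Psi^r$ in $L^2(\nu_0)$, which is invertible. Hence the equation $\Psi'_t(\nu_{w^c})=\psi$ has a unique small solution $c(t,w,\psi)$, and this solution is smooth. Let $\sec(t,\psi)$ be the measure so obtained for $w=w_0$. It does not depend on the choice of $w_0$.

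Now take $\psi:=\Psi_t'(\nu_w)$ and $w_\lambda:=w_0+\lambda(w-w_0)$. The path $\lambda\mapsto w_\lambda^{c(t,w_\lambda,\psi)}$, $\lambda\in[0,1]$, stays close to $w_0$. It joins a parametrisation of $\sec(t,\psi)$ to $w$, and keeps $\Psi'_t$ constant. At each of its points the rank is $r$, so every $D\Psi^j$ is a linear combination of $D\Psi^1,\dots,D\Psi^r$. As $E$ is connected, the flat derivatives satisfy the same relation up to a constant. By Lemma \ref{lem:calc}$(i)$, $\Psi_t$ is constant along the path.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

We work at the regular point $(t_0,\nu_0)$. Fix $q\in\R^r$, and set $H(\nu,z):=\nabla_x^2(q\cdot\delta\Psi')(t_0,\nu,z)$.

\medskip
\emph{Step 1: a flow which preserves the fibres.} The matrix $\gamma(t,\psi):=\Gamma(\Psi',\Psi')(t,\sec(t,\psi))$ is smooth. By the method of characteristics, there is a smooth $u(\tau,t,\psi)$, defined near $(0,t_0,\psi_0)$, such that
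\[
\partial_\tau u+\tfrac12\nabla_\psi u\cdot\gamma\nabla_\psi u=0,\qquad u(0,t,\psi)=q\cdot\psi.
\]
Put $F^\tau_t(\nu):=u(\tau,t,\Psi'_t(\nu))$. Take any interior points $z'_1,\dots,z_L'$ of $E$ and, for small $\eps>0$, let
\[
\nu^1:=(1-L\eps)\nu_0+\eps\sum_{j=1}^L\delta_{z'_j},\qquad\nu^2:=\sec\big(t_0,\Psi'_{t_0}(\nu^1)\big).
\]
We parametrise $\nu^1$, $\nu^2$ and $\nu_0$ with $2(N_0+L)$ points, by listing each of the $N_0+L$ atoms twice with half its mass. We call the two copies twins. For small $\eps$, these parametrisations lie in the neighbourhood where \eqref{eq:section} holds.

Let $\nu$ be either $\nu^1$ or $\nu^2$. Discard its null masses to get a parametrisation $(p,\zb(0))$, and use the inner product $\langle\eta,\eta'\rangle:=\sum_ip_i\eta_i\cdot\eta_i'$ on positions. By Corollary \ref{cor:basic} and \eqref{eq:section}, we have $\Gamma(\Psi',\Psi')=\gamma(t,\Psi')$ near this parametrisation. Therefore $v(\tau,t,\zb):=F^\tau_t(\nu_{p,\zb})$ solves
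\begin{equation}\label{eq:HJ}
\partial_\tau v+\tfrac12\langle\nabla_\xb v,\nabla_\xb v\rangle=0.
\end{equation}
Move the $x$--coordinates according to $\dot\xb=\nabla_\xb v(\tau,t_0,\zb)$, keeping the other coordinates fixed, and let $\nu_\tau:=\nu_{p,\zb(\tau)}$. Twins stay together, since the velocity of an atom is $D_xF^\tau$ evaluated at its position. The vector $\psi(\tau):=\Psi'_{t_0}(\nu_\tau)$ solves $\dot\psi=\gamma(t_0,\psi)\nabla_\psi u(\tau,t_0,\psi)$, with the same initial value for $\nu^1$ and $\nu^2$. By uniqueness and \eqref{eq:section}, $\nu^1_\tau$ and $\nu^2_\tau$ lie in the same fibre for small $\tau$. Corollary \ref{cor:basic} and \eqref{eq:chain} now give
\begin{equation}\label{eq:Theta}
\Ac F^\tau(t_0,\nu^1_\tau)=\Ac F^\tau(t_0,\nu^2_\tau),\quad\mbox{for small }\tau.
\end{equation}

\emph{Step 2: the generator along the flow.} Differentiating \eqref{eq:HJ} once shows that $\partial_tv$ and $\nabla_\zb v$ are constant along the flow. In particular, $\zb(\tau)$ is affine in $\tau$. Differentiating twice shows that the self--adjoint operator $\Hb(\tau):=\nabla^2_\xb v(\tau,t_0,\zb(\tau))$ solves $\dot\Hb=-\Hb^2$. Hence $\Hb(\tau)=\Hb(0)(I+\tau\Hb(0))^{-1}$.

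For $j\le d$, let $s_j(\tau)$ be the vector with entries $\pm\sigma^j(z_i(\tau),\nu_\tau)$, the signs being opposite on twins. For $j\le\ell$, let $s_{d+j}(\tau)$ have entries $\sigma_0^j(z_i(\tau),\nu_\tau)$, and let $\bar b(\tau)$ have entries $\bar b(z_i(\tau),\nu_\tau)$. By Lemma \ref{lem:calc}$(iii)$, the second--order terms of $\Ac F^\tau$ add up to $\frac12\sum_j\langle s_j(\tau),\Hb(\tau)s_j(\tau)\rangle$. Denoting by $\Pi_\lambda$ the spectral projections of $\Hb(0)$, we obtain
\begin{equation}\label{eq:poles}
\Ac F^\tau(t_0,\nu_\tau)=\partial_tv+\langle\bar b(\tau),\nabla_\zb v\rangle+\frac12\sum_\lambda\frac{\lambda}{1+\tau\lambda}\sum_{j=1}^{d+\ell}\big\langle\Pi_\lambda s_j(\tau),\Pi_\lambda s_j(\tau)\big\rangle,
\end{equation}
where $\partial_tv$ and $\nabla_\zb v$ are evaluated at $\tau=0$.

\medskip
\emph{Step 3: counting poles.} Extend $\zb(\tau)$ affinely to all $\tau\in\R$. By Assumption \ref{ass:gen}, $\bar b(\tau)$ and $s_j(\tau)$ are real--analytic on $\R$. The right--hand side of \eqref{eq:poles} is thus a real--analytic function on $\R$ divided by a polynomial. By \eqref{eq:Theta} and the identity theorem, the functions obtained for $\nu^1$ and $\nu^2$ coincide, and so have the same real poles.

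For $\nu^2$, the operator $\Hb(0)$ acts on a space of dimension $2nN_0$, so there are at most $2nN_0$ poles. For $\nu^1$, let $\lambda\ne0$ be an eigenvalue of some $H(\nu^1,z'_i)$, with eigenvector $e$. Let $\eta$ equal $e$ and $-e$ on the twins at $z'_i$, and vanish elsewhere. By Lemma \ref{lem:calc}$(iii)$, $\Hb(0)\eta=\lambda\eta$. For $j\le d$ we have $\langle\eta,s_j(\tau)\rangle=\pm\eps\,e\cdot\sigma^j(z'_i(\tau),\nu^1_\tau)$, and these numbers are not all zero, because $\sigma\sigma^\top$ is positive definite. The inner sum in \eqref{eq:poles} is therefore positive at $\tau=-1/\lambda$, which is a pole.

Consequently, the matrices $H(\nu^1,z_i')$, $i\le L$, have at most $2nN_0$ distinct non--zero eigenvalues in total. Letting $\eps\searrow0$, the same holds for the matrices $H(\nu_0,z_i')$.

\medskip
\emph{Step 4: conclusion.} The points $z_i'$ were arbitrary, so the ordered eigenvalues of $H(\nu_0,\cdot)$ take finitely many values on the interior of $E$. Being continuous, they are constant. For $\varphi:=q\cdot\delta\Psi'(t_0,\nu_0,\cdot)$, both $\Delta_x\varphi$ and $|\nabla_x^2\varphi|^2$ are then constant, and
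\[
0=\tfrac12\Delta_x|\nabla_x^2\varphi|^2=|\nabla_x^3\varphi|^2+\mathrm{Tr}\big[\nabla_x^2\varphi\,\nabla_x^2\Delta_x\varphi\big]=|\nabla_x^3\varphi|^2.
\]
At $(t_0,\nu_0)$, every linear combination of the $\delta\Psi^j$, $j\le k$, is such a $\varphi$ up to a constant. This proves the theorem at regular points. Its conclusion is a closed condition on $(t,\nu)$, so Lemma \ref{lem:dense} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}$(i)$}

Let Assumption \ref{ass:scalar} hold, and put $\mathfrak D:=f(x)\cdot\nabla_y$. Let $\Oc\subseteq[0,T]\times\Dc$ be open. Let $\Qc$ be a linear subspace of $C^\infty(E)$ which contains the constants, and is closed under locally uniform convergence of all derivatives. We say that $\Psi$ is \emph{of type $\Qc$ on $\Oc$} if $\delta\Psi^j(t,\nu,\cdot)\in\Qc$ for all $j$ and all $(t,\nu)\in\Oc$. The next lemma allows us to shrink $\Qc$ repeatedly.

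\begin{lemma}\label{lem:type}
Let $\Psi$ be of type $\Qc$ on $\Oc$. Let $(t,\nu)\in\Oc$, $q\in\R^k$, $F:=q\cdot\Psi$ and $\varphi:=\delta F(t,\nu,\cdot)$. Then $\Qc$ contains

$(a)$ the function $z\mapsto\delta[\delta F(\cdot,\cdot,z')](t,\nu,z)$ and its derivatives in $z'$, for every $z'\in E$;

$(b)$ the function $(\partial_x\varphi)^2$;

$(c)$ the function $\sigma_0^2\big(\int\partial_x\varphi\,\d\nu\big)\partial_x\varphi$;

$(d)$ the function $\mathfrak D\varphi$, provided that $\sigma_0=0$ or $\partial_x\Qc\subseteq\Qc$.
\end{lemma}

\begin{proof}
Since $\Qc$ is closed, it contains the derivatives of $\delta F(t,\nu,\cdot)$ with respect to $t$ and to the parameters of $\nu$. Together with Lemma \ref{lem:calc}$(ii)$, this gives $(a)$.

The other assertions are closed conditions, so we may assume that $(t,\nu)$ is regular. Let $U$ be one of $\Gamma(F,F)$, $\Gamma_0(F,F)$ and $\Ac F$. It is smooth on atoms. By Corollary \ref{cor:basic} and Lemma \ref{lem:section}, it coincides near $\nu$ with a smooth function of $\Psi'_t$ on measures with interior atoms. Hence $\delta U(t,\nu,\cdot)$ is a linear combination of the $\delta\Psi^j(t,\nu,\cdot)$, and belongs to $\Qc$.

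We now compute $\delta U$ modulo $\Qc$. By $(a)$, the terms in which $\delta$ falls on an integrand, rather than on the measure of integration, belong to $\Qc$. So does $\partial_t\delta F$. Let $\nu^\tau$ and $z^\tau$ be the translates of $\nu$ and $z$ by $\tau$ in the $x$--direction. Then
\begin{gather*}
\delta\Gamma(F,F)\equiv(\partial_x\varphi)^2,\qquad\delta\Gamma_0(F,F)\equiv2\sigma_0^2\Big(\int\partial_x\varphi\,\d\nu\Big)\partial_x\varphi,\\
\delta\Ac F\equiv\mathfrak D\varphi+\frac{\sigma^2}2\partial_x^2\varphi+\frac{\sigma_0^2}2\frac{\d^2}{\d\tau^2}\Big|_{\tau=0}\delta F(t,\nu^\tau,z^\tau).
\end{gather*}
The first line gives $(b)$ and $(c)$. The last derivative is the sum of $\partial^2_x\varphi$, an element of $\partial_x\Qc$ and an element of $\Qc$. Since $\partial_x^2\varphi$ is constant by Theorem \ref{thm:general}, $(d)$ follows.
\end{proof}

\emph{Step 1: the boundary condition.} Let $(t,\nu)$ be regular, and let $z\in E$ satisfy $x=m$. By Lemma \ref{lem:section}, $\nu_\eps:=(1-\eps)\nu+\eps\delta_z$ shares its fibre with a measure of $\Dc^\circ$ when $\eps$ is small. Corollary \ref{cor:basic} gives $\eps\,\partial_m\delta\Psi(t,\nu_\eps,z)=0$. We divide by $\eps$, let $\eps\searrow0$, and use Lemma \ref{lem:dense}. Combined with Theorem \ref{thm:general}, this shows that $\Psi$ is everywhere of type
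\[
\Qc_0:=\big\{\varphi=\tfrac12\kappa x^2+\beta(y,m)x+c(y,m):\ \kappa\in\R,\ \partial_m\varphi=0\mbox{ on }\{x=m\}\big\}.
\]

\emph{Step 2: a dichotomy.} Let $\varphi=q\cdot\delta\Psi(t,\nu,\cdot)$. By Lemma \ref{lem:type}$(b)$, $(\partial_x\varphi)^2$ also satisfies the boundary condition, that is
\[
(\kappa m+\beta)\,\partial_m\beta=0\quad\mbox{on }\R^{J+1}.
\]
On the open set where $\partial_m\beta\neq0$, we get $\beta=-\kappa m$ and so $\partial_m\beta=-\kappa$. The continuous function $\partial_m\beta$ takes at most two values, and is thus constant. Hence either $\beta$ does not depend on $m$, or $\beta=-\kappa m$ everywhere. The boundary condition $m\,\partial_m\beta+\partial_mc=0$ then shows that $\varphi$ belongs to one of
\[
\Qc^\flat:=\big\{\tfrac12\kappa x^2+\beta(y)x+c(y)\big\},\qquad\Qc^\sharp:=\big\{\tfrac12\kappa(m-x)^2+c(y)\big\}.
\]
A vector space contained in the union of two subspaces is contained in one of them. Let $\Oc$ be the open set of $(t,\nu)$ such that $\delta\Psi(t,\nu,\cdot)$ depends on $m$. Then $\Psi$ is of type $\Qc^\sharp$ on $\Oc$, and its flat derivatives lie in $\Qc^\flat$ off $\Oc$.

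\medskip
\emph{Step 3: on $\Oc$.} Suppose that $\Oc$ is not empty. It contains a point with $\nu\in\Dc^\circ$, at which some $\varphi$ has $\kappa\ne0$. Then $\partial_x\varphi=\kappa(x-m)$ has non--zero integral and does not belong to $\Qc_0$. By Lemma \ref{lem:type}$(c)$, we must have $\sigma_0=0$.

Lemma \ref{lem:type}$(d)$ now gives $f(x)\cdot\nabla c(y)\in\Qc^\sharp$ at every point of $\Oc$. This function does not depend on $m$, hence not on $x$ either. Linear independence of $1,f_1,\dots,f_J$ forces $\nabla c=0$. So $\Psi$ is of type $\mathrm{span}\{1,(m-x)^2\}$ on $\Oc$. By continuity, its flat derivatives are constant functions at boundary points of $\Oc$.

\medskip
\emph{Step 4: off the closure of $\Oc$.} On this open set, $\Psi$ is of type $\Qc^\flat$, which is stable under $\partial_x$. By $(d)$, it is of type $\Qc_1:=\{\varphi\in\Qc^\flat:\mathfrak D\varphi\in\Qc^\flat\}$. By $(b)$, $(\kappa x+\beta)^2\in\Qc_1$, so that $(\kappa x+\beta(y))\,f(x)\cdot\nabla\beta(y)$ is a polynomial in $x$ for every $y$.

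If $(\kappa,\beta(y))\ne(0,0)$, then $f\cdot\nabla\beta(y)$ is the quotient of a polynomial by a non--zero affine function. Being Lipschitz on $\R$, it is affine, and linear independence gives $\partial_{y^j}\beta(y)=0$ for $j\ge2$. This extends to all $y$: by continuity on the closure of $\{\beta\ne0\}$, and trivially outside it. Thus $\beta=\beta(a)$.

Next, $\mathfrak D\varphi=\beta'(a)x^2+f(x)\cdot\nabla c(y)$ belongs to $\Qc^\flat$. So $f\cdot\nabla c(y)$ is a Lipschitz polynomial. As before $c=c(a)$, and then $\beta'$ is constant. Hence $\Psi$ is of type
\[
\Qc_2:=\big\{\tfrac12\kappa x^2+(\beta_0+\beta_1a)x+c(a)\big\},
\]
which is again stable under $\partial_x$. A last use of $(d)$ gives $\beta_1x^2+c'(a)x\in\Qc_2$, so that $c'$ is affine. Together with Step 3, this shows that at every point outside $\Oc$, the flat derivatives of $\Psi$ are polynomials of degree at most two in $(x,a)$.

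\medskip
\emph{Step 5: integration.} Fix $t$, and let $\Oc_t:=\{\nu:(t,\nu)\in\Oc\}$. If $\Oc_t$ is empty, then $\Psi_t$ has zero derivative along the segment joining any two measures of $\Dc$ with the same $\Mom$. So it is a function of $\Mom$ on $\Dc$.

Otherwise $\sigma_0=0$. At every $\nu\in\Dc$ we have $\partial_m\delta\Psi(t,\nu,z)=\kappa(\nu)(m-x)$, for a vector $\kappa(\nu)\in\R^k$ which is non--zero exactly on $\Oc_t$. By Step 3 and Lemma \ref{lem:type}$(a)$, the components of both $\delta\Psi$ and $\delta\kappa$ lie in $\mathrm{span}\{1,(m-x)^2\}$ on $\Oc_t$. Consider a segment which starts in $\Oc_t$ and along which $\Dd$ is constant. On it, $\kappa$ and $\Psi_t$ have zero derivative as long as $\kappa\ne0$, and are therefore constant throughout.

It follows that $\kappa=\chi(\Dd)$ for some function $\chi$, which is continuous, as one sees on Dirac masses. It also follows that $\Psi_t$ is constant on $\{\Dd=\Dd(\nu_*)\}$, for any fixed $\nu_*\in\Oc_t$. Given $\nu\in\Dc$, move the $m$--coordinate of each atom linearly to $x+\sqrt{\Dd(\nu_*)}$. Along this path, $\d\Psi_t=\frac12\chi(\Dd)\,\d\Dd$. Hence
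\[
\Psi_t(\nu)=\Psi_t(\nu_*)+\frac12\int_{\Dd(\nu_*)}^{\Dd(\nu)}\chi(\psi)\d\psi.
\]
In both cases the conclusion extends from $\Dc$ to $\Pc_2(E)$, by Lemma \ref{lem:approx} and the continuity of $\Psi_t$. \qed

\subsection{Proof of Theorem \ref{thm:main}$(ii)$}\label{sec:conv}

When $\sigma_0\ne0$, part $(i)$ shows that $\Dd$ is not closed. For the positive assertions, we use the classical device of replacing a control by its linear regression on the state.

Fix $t<s$, two laws $\nu,\hat\nu$ in the same fibre, and a weak control for $\nu$. Setting $\alpha=0$ on $[t,t+\eps]$ changes the reward by $o(1)$ as $\eps\searrow0$, so we assume that $\alpha$ vanishes there. Write $\E^\circ:=\E[\,\cdot\,|\Gc_T]$. By \eqref{eq:H}, $W$ is a Brownian motion in the filtration $(\Fc_r\vee\Gc_T)_r$, and $\E^\circ$ maps $\F$--predictable processes to processes with $\G$--predictable versions.

Enlarge the space with an independent pair $(\hat\xi,\hat W)$, where $\hat\xi$ has law $\hat\nu$ and $\hat W$ is a Brownian motion independent of $\hat\xi$. Keep $\G$ and $B$, and let $\hat\F$ be generated by $\G$, $\hat\xi$ and $\hat W$. Any square--integrable $\hat\F$--predictable $\hat\alpha$ defines a weak control for $\hat\nu$, which is strong if the original one is. By symmetry in $(\nu,\hat\nu)$, it suffices to find an $\hat\alpha$ which gives the same value of the statistic at time $s$ and satisfies $\E^\circ[\hat\alpha^2]\le\E^\circ[\alpha^2]$.

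\medskip
\emph{The statistic $\Mom$.} Let $R:=(X,A)^\top-\E^\circ[(X,A)^\top]$, $\Sigma:=\E^\circ[RR^\top]$ and $c:=\E^\circ[\alpha R]$. With $e:=(1,0)^\top$ and $P:=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, It\^o's formula gives
\[
\dot\Sigma=P\Sigma+\Sigma P^\top+ec^\top+ce^\top+\sigma^2ee^\top.
\]
The matrix $\Sigma_{t+\eps}$ dominates the covariance of $\sigma(W_{t+\eps},\int_t^{t+\eps}W_r\d r)$, and is thus invertible. As long as $\Sigma$ is invertible, $c^\top\Sigma^{-1}c\le\E^\circ[\alpha^2]-\E^\circ[\alpha]^2$, and
\[
\frac{\d}{\d r}\log\det\Sigma=2c^\top\Sigma^{-1}e+\sigma^2e^\top\Sigma^{-1}e\ge-\sigma^{-2}c^\top\Sigma^{-1}c\ge-\sigma^{-2}\E^\circ[\alpha^2].
\]
So $\Sigma$ is almost surely invertible on $[t+\eps,s]$. The gain $K:=c^\top\Sigma^{-1}$, set to $0$ on $[t,t+\eps]$, is therefore almost surely square--integrable in time.

Let $\hat R$ solve $\d\hat R=(P+eK)\hat R\,\d r+\sigma e\,\d\hat W$, starting from the centred $(x,a)$--part of $\hat\xi$, and put $\hat\alpha:=\E^\circ[\alpha]+K\hat R$. Then $(\hat X,\hat A)^\top=\E^\circ[(X,A)^\top]+\hat R$, and $\E^\circ[\hat R]=0$. Since $c=\Sigma K^\top$, the matrices $\E^\circ[\hat R\hat R^\top]$ and $\Sigma$ solve the same linear equation with the same initial value. They therefore coincide, and $\E^\circ[\hat\alpha^2]=\E^\circ[\alpha]^2+c^\top\Sigma^{-1}c\le\E^\circ[\alpha^2]$ on $[t+\eps,s]$.

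\medskip
\emph{The statistic $\Dd$, when $\sigma_0=0$.} Now let $R:=M-X$, $\Sigma:=\E^\circ[R^2]$ and $c:=\E^\circ[\alpha R]$. Since $R\,\d M=0$, we have $\dot\Sigma=\sigma^2-2c$, and $\Sigma_{t+\eps}>0$. As long as $\Sigma>0$,
\[
\frac{\d}{\d r}\log\Sigma=\frac{\sigma^2-2c}{\Sigma}\ge-\frac{c^2}{\sigma^2\Sigma}\ge-\sigma^{-2}\E^\circ[\alpha^2].
\]
So $K:=c/\Sigma$, set to $0$ on $[t,t+\eps]$, is almost surely square--integrable in time. The feedback $\hat\alpha:=K(\hat M-\hat X)$ is Lipschitz in the path of $\hat X$, with a $\G$--predictable, square--integrable constant, and so defines a unique solution. Both $\E^\circ[(\hat M-\hat X)^2]$ and $\Sigma$ solve $\dot\psi=\sigma^2-2K\psi$, with the same initial value. They coincide, and $\E^\circ[\hat\alpha^2]=K^2\Sigma\le\E^\circ[\alpha^2]$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

$(i)$ Let $\varpi(r):=\omega_1+\omega_2(T-r)$, so that $\d(\varpi X+\omega_2A)=\varpi\,\d X$. For a $\B$--strong control,
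\[
\Psi^\omega_s(\mu_s)=\Psi^\omega_t(\nu)\exp\Big(\mathrm i\int_t^s\varpi(r)(\alpha_r\d r+\sigma_0\d B_r)-\frac{\sigma^2}2\int_t^s\varpi(r)^2\d r\Big).
\]
The set of $\G$--predictable controls does not depend on $\nu$, and the claim follows.

\medskip
$(ii)$ Let $\Kc$ be the closed convex set of those $U\in L^2([0,1])$ with $\E[(U-\E U)^4]\le1$. Let $\varrho(\nu)$ be the distance to $\Kc$ from a variable $X$ whose law is the first marginal of $\nu$. By Jensen's inequality, the projection $U$ of $X$ on $\Kc$ is $\sigma(X)$--measurable, so $\varrho$ is well defined. It is $1$--Lipschitz and invariant under translations. We take $\Psi:=\exp(-1/\varrho^2)$. It vanishes when $X=\pm1$ with equal probabilities, but not when $X$ is standard Gaussian. It is therefore a function neither of $\Mom$ nor of $\Dd$.

\emph{Smoothness.} The squared distance to a closed convex set has a Lipschitz gradient, so only smoothness on atoms needs checking. Near a parameter at which $X$ has centred fourth moment less than $1$, we have $\Psi=0$. At any other parameter, the Kuhn--Tucker conditions say that $\bar U:=U-\E U$ satisfies
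\[
X-c=\bar U+\lambda\bar U^3,\qquad\E[\bar U]=0,\qquad\E[\bar U^4]=1,
\]
for some $\lambda\ge0$ and $c\in\R$. Solve the first equation for $\bar U$, and put $\omega:=(1+3\lambda\bar U^2)^{-1}$. The Jacobian of the other two equations in $(c,\lambda)$ is $4(\E[\omega]\E[\omega\bar U^6]-\E[\omega\bar U^3]^2)$, which is positive because $\bar U$ is not constant. Hence $(c,\lambda)$ extends smoothly to nearby parameters.

Where $\lambda\ge0$, the conditions are sufficient, and $\varrho^2=\lambda^2\mathrm{Var}(\bar U^3)$. Where $\lambda$ is small and negative, the centred fourth moment of $X$ is $1+4\lambda\mathrm{Var}(\bar U^3)+O(\lambda^2)<1$, and $\varrho=0$. So $\varrho^2=(\lambda^+)^2\mathrm{Var}(\bar U^3)$ locally, and $\Psi$ is $C^\infty$.

\emph{Closedness.} We claim that, in both formulations,
\[
V^{G\circ\Psi}(t,s,\nu)=\sup_{\rho>0}\Big\{G\big(\mathrm e^{-1/\rho^2}\big)-\frac{(\rho-\varrho(\nu))^2}{2(s-t)}\Big\}.
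\]
Given $\Gc_T$, the common noise acts as a translation. Thus $|\varrho(\mu_s)-\varrho(\nu)|^2\le(s-t)\E[\int_t^s\alpha_r^2\d r|\Gc_T]$, which gives the upper bound. If $\varrho(\nu)>0$, a constant control proportional to $X_t-U$ moves $X$ along the normal ray to $\Kc$, and reaches any $\rho$ at the stated cost. If $\varrho(\nu)=0$, we first use a short time interval to add a displacement $R$ on an event of probability $R^{-3}$, determined by $W$. For large $R$, this leaves $\Kc$ by an arbitrarily small distance, at an arbitrarily small cost. We then follow the normal ray. \qed

\appendix
\section{Some technical results on finitely supported measures}

We drop the time variable, which plays no role here.

\begin{lemma}\label{lem:calc}
Let $U$ be smooth on atoms and $\nu=\nu_{p,\zb}$. Then $\delta U(\nu_w,z)$ is smooth in $(w,z)$, and the following hold.

$(i)$ The derivative of $U(\nu_{p,\zb})$ in a direction $(\dot p,\dot\zb)$ with $\sum_i\dot p_i=0$ is $\sum_i\dot p_i\,\delta U(\nu,z_i)+\sum_ip_iDU(\nu,z_i)\cdot\dot z_i$.

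$(ii)$ $\delta[\delta U(\cdot,z')](\nu,z)=\delta[\delta U(\cdot,z)](\nu,z')+\delta U(\nu,z')-\delta U(\nu,z)$.

$(iii)$ Let all $p_i$ be positive, and equip $\X^N$ with the inner product $\sum_ip_i\eta_i\cdot\eta'_i$. If $\sum_{i:z_i=z}p_i\eta_i=0$ for every $z$, then the Hessian of $\zb\mapsto U(\nu_{p,\zb})$ maps $\eta$ to $(\nabla_z^2\delta U(\nu,z_i)\eta_i)_{i\le N}$.
\end{lemma}

\begin{proof}
The function $\delta U$ is a partial derivative of $U$ on $\mathsf S_{N+1}\times\X^{N+1}$, so it is smooth.

$(i)$ The formula in $\dot p$ is the linearity of the differential on the simplex. For $\theta\in[0,p_i]$, let $g(\theta)$ be the gradient at $z'=z_i$ of $z'\mapsto U(\nu+\theta(\delta_{z'}-\delta_{z_i}))$. Splitting the displaced mass in two and using the chain rule gives $g(\theta_1+\theta_2)=g(\theta_1)+g(\theta_2)$. Hence $g(p_i)=p_ig'(0)=p_iDU(\nu,z_i)$.

$(ii)$ Let $U_2$ be the mixed derivative at $0$ of $(\eps,\eps')\mapsto U(\nu+\eps(\delta_z-\nu)+\eps'(\delta_{z'}-\nu))$. The two iterated flat derivatives equal $U_2-\delta U(\nu,z)$ and $U_2-\delta U(\nu,z')$ respectively.

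$(iii)$ By $(i)$, the gradient is $(DU(\nu,z_i))_i$. Differentiate it in the direction $\eta$. By $(i)$ applied to $DU(\cdot,z)$, the contribution of the measure argument is a linear function of the sums $\sum_{j:z_j=z}p_j\eta_j$, and so vanishes.
\end{proof}

\begin{lemma}\label{lem:approx}
Every $\nu\in\Pc_2(E)$ is the $\Wc_2$--limit of measures in $\Dc$ which have the same moments of order one and two as $\nu$.
\end{lemma}

\begin{proof}
Partition $E$ into finitely many Borel cells, one of $\nu$--mass at most $\eps$ and the others of diameter at most $\eps$. Richter's theorem \cite{Richter} states that a finite measure on a measurable space can be replaced by a finitely supported one without changing the integrals of finitely many given integrable functions. Apply it on each cell to the polynomials of degree at most two. As $\eps\searrow0$, the resulting measures converge weakly to $\nu$. Since they have the same second moment as $\nu$, they converge in $\Wc_2$.
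\end{proof}

\end{document}
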